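# Stopping Short – Optimal Accuracy in One and Two Passes with Adaptive Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a growing sample is known to reduce the optimization error of empirical risk minimization to the statistical accuracy $H(n)$ within $2n$ steps. We determine how small this error can be made with the same budget. For smooth, strongly convex problems with condition number $\kappa\le n$, we give an algorithm whose error after $2n$ gradient evaluations is $O((\kappa/n)^{5/3}H(n))$, apart from an initial-error term that decays faster than any power of $\kappa/n$. With $n$ evaluations the error is $O((\kappa/n)^{1/2}H(n))$. For $H(n)\propto 1/n$ we prove matching lower bounds that hold for every randomized gradient method.

## 1 Introduction

Empirical risk minimization (ERM) turns learning into the minimization of a sum of $n$ losses. On large data sets one can often afford only one or two gradient evaluations per loss. Daneshmand, Lucchi & Hofmann (2016) showed that such a budget goes much further when the optimizer starts on a small sample and enlarges it over time. Their method makes the optimization error comparable to the statistical error.

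How close to the empirical minimizer can this budget take us? Can the optimization error be made negligible next to the statistical error, and at what rate? We answer these questions up to absolute constants. The schedule that attains the optimal rate stops its last pass slightly short of the end, and spends the saved evaluations on using the gradients it has already stored.

### 1.1 Empirical Risk Minimization

Let $x_1,\dots,x_n$ be i.i.d., and let $f_i=f_{x_i}:\mathbb R^d\to\mathbb R$ be their losses. The expected risk $R(w)=\mathbf E f_x(w)$ is finite, with minimizer $w^*$ and minimum $R^*$. For $t\le n$ put
$$R_t=\frac1t\sum_{i\le t}f_i,\qquad \hat w_t=\arg\min R_t,\qquad \epsilon_t(w)=R_t(w)-R_t(\hat w_t).$$
We assume throughout that every $f_x$ is convex with $L$-Lipschitz gradient, and that the sample risks are $\mu$-strongly convex. We write $\kappa=L/\mu$ and $\rho=\kappa/n$. The starting point $w_0$ has initial error $\Delta=R(w_0)-R^*$. The letters $C,c$ denote positive absolute constants that may change from line to line.

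### 1.2 Generalization Bounds

Daneshmand et al. describe statistical accuracy by the uniform bound
$$\mathbf E\sup_w|R(w)-R_t(w)|\le H(t),\qquad H(t)\propto t^{-\alpha},\quad 0<\alpha\le1.\tag{1}$$
We need only the following consequence of (1):
$$\mathbf E\sup_w\Big[R(w)-R_t(w)-\tfrac12\big(R(w)-R^*\big)\Big]\le H(t),\qquad 1\le t\le n.\tag{2}$$
Localized bounds of this type are the usual form of fast rates (Bartlett et al., 2005; Bottou & Bousquet, 2008). For example, mean estimation under squared loss satisfies (2) with $\alpha=1$, although the supremum in (1) is infinite.

### 1.3 Statistical Efficiency

The main guarantee for the dynaSAGA algorithm (Daneshmand et al., 2016, Lemma 5) is that its iterate after $2n$ steps satisfies
$$\mathbf E\,\epsilon_n(w)\le H(n)+2\kappa\rho^2\Delta.\tag{3}$$
Their Corollary 6 gives a bound of the same order after $n$ steps. Both results assume that every step contracts the expected suboptimality, which is stronger than the known guarantee for SAGA. We bound the same quantity without that assumption.

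### 1.4 Stochastic Gradient Optimization

Our basic routine is a variance-reduced loop with a frozen gradient table. Its inputs are a sample size $t$, table entries $a_1,\dots,a_t$, weights $\pi_1,\dots,\pi_t$, an estimate $b$ of the table mean $\bar a$, a point $z$, and a number of steps $q$.

**Solve**$(t,a,\pi,b,z,q)$. Put $v_0=z$ and $j_0=\lceil400\kappa\rceil$. For $j=0,\dots,q-1$, draw $i\le t$ with probability $P_i\propto\pi_i$ and set
$$v_{j+1}=v_j-\eta_j\Big(\frac{\nabla f_i(v_j)-a_i}{tP_i}+b\Big),\qquad \eta_j=\frac4{\mu(j+j_0)}.$$
Return $\sum_{j<q}\omega_jv_j$, where the weights $\omega_j\propto j+j_0-1$ sum to one.

**Lemma 1.** *Suppose that $\pi_i\ge1$, $\sum_i\pi_i\le16t$ and $q\ge\kappa$. Define*
$$\Psi=\frac1{Lt}\sum_{i\le t}\frac{\|a_i-\nabla f_i(\hat w_t)\|^2}{\pi_i}.$$
*Conditionally on the data and the inputs,*
$$\sum_{j<q}\omega_j\mathbf E\,\epsilon_t(v_j)\le C\frac\kappa q\big(\epsilon_t(z)+\Psi\big)+\frac4\mu\|b-\bar a\|^2.$$
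*By convexity, the returned point obeys the same bound.*

The proof (see appendix) is the weighted averaging argument of Lacoste-Julien et al. (2012) and Stich (2019).

### 1.5 Contributions

We present an algorithm, Reserve, that uses at most $2n$ gradient evaluations, including all initialization, and replaces (3) by
$$\mathbf E\,\epsilon_n(w)\le C\rho^{5/3}\Big(H(n)+e^{-c(n/\kappa)^{2/3}}\Delta\Big).$$
With $n$ evaluations, the factor in front of $H(n)$ is $C\rho^{1/2}$. Neither bound requires second derivatives.

We also prove that both factors are optimal for the class defined by (2) with $\alpha=1$. The optimality result of Daneshmand et al. compares schedules within their upper-bound recurrence. Ours covers all randomized algorithms that query gradients.

## 2 Related Work

We build on SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014). Growing samples, and the "switching cost" used to analyze them, are taken from Daneshmand et al. (2016). Mokhtari et al. (2016) and Mokhtari & Ribeiro (2017) developed doubling schedules for Newton and first-order methods, and Jothimurugesan et al. (2018) treated streaming arrivals. These works target an optimization error of the order of the statistical accuracy.

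A second line of work competes with the population error of ERM. It includes streaming SVRG (Frostig et al., 2015), ROOT-SGD (Li et al., 2020) and VISOR (Jiang & Pananjady, 2026). That error has a statistical floor. We study the optimization error on the given sample, which can be much smaller.

For general finite sums, Woodworth & Srebro (2016) proved oracle lower bounds. In the regime $n\gg\kappa$, Hannah et al. (2018) showed that an SVRG epoch contracts the error by $O(\sqrt\rho)$. They also showed that the resulting number of evaluations is optimal up to a constant factor within a broad class of oblivious methods. A constant factor in the budget, however, leaves the exponent of $\rho$ at a fixed budget undetermined. The best combination of existing tools that we know for $2n$ evaluations is a warm start on a growing sample, one full gradient, and one loop as in Lemma 1. It gives $O(\rho H(n))$.

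We also use importance sampling (Xiao & Zhang, 2014), subsampled snapshot gradients (Frostig et al., 2015; Babanezhad et al., 2015), and the estimator of Horvitz & Thompson (1952). Lemma 4 is an on-average stability argument in the sense of Lei & Ying (2020). Lei et al. (2026) study this kind of stability for SVRG and SAGA. The lower bound uses two standard devices, direct sums and random bump functions. Its main step shows that the evaluations needed to learn the common shape of the losses compete with those needed to complete a pass.

## 3 Methodology

### 3.1 Setting and Assumptions

Put $D=nH(n)$. Since $\alpha\le1$, we have $H(t)\le D/t$ for $t\le n$. We may therefore assume that (2) holds with $H(t)=D/t$.

Let $B_f(v,w)=f(v)-f(w)-\langle\nabla f(w),v-w\rangle$. A convex function with $L$-Lipschitz gradient satisfies $\|\nabla f(v)-\nabla f(w)\|^2\le2LB_f(v,w)$. Consequently,
$$\|\nabla R_t(w)\|^2\le\frac1t\sum_{i\le t}\|\nabla f_i(w)-\nabla f_i(\hat w_t)\|^2\le2L\epsilon_t(w),\tag{4}$$
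$$\mathbf E_x\|\nabla f_x(w)-\nabla f_x(w^*)\|^2\le2L\big(R(w)-R^*\big).\tag{5}$$

### 3.2 Dynamic Sample Growth

We first adapt the switching cost of Daneshmand et al. (2016, Theorem 3) to assumption (2). Let $h(t)=\mathbf E\,\epsilon_t(w^*)=R^*-\mathbf E\min R_t$.

**Lemma 2.** *We have $0\le h(t)\le H(t)$. If $w$ is computed from $x_1,\dots,x_t$ and independent randomness, and $t\le t'\le n$, then*
$$\mathbf ER(w)-R^*\le2\,\mathbf E\epsilon_t(w)+2H(t),\qquad \mathbf E\epsilon_{t'}(w)\le2\,\mathbf E\epsilon_t(w)+2\,\frac{t'-t}{t'}H(t).$$
*Under (1), all factors $2$ can be dropped.*

*Proof.* Write $\epsilon=\mathbf E\epsilon_t(w)$ and $e=\mathbf ER(w)-R^*$. Since $\mathbf ER_t(w)=R^*-h(t)+\epsilon$, assumption (2) gives
$$e\le2\big(\epsilon+H(t)-h(t)\big).$$
Taking $w=\hat w_t$ shows that $h(t)\le H(t)$.

The risk $R_{t'}$ is the average of the risks of its subsamples of size $t$, so $h(t')\le h(t)$ (Mak et al., 1999). With $\lambda=(t'-t)/t'$, independence gives
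$$\mathbf E\epsilon_{t'}(w)=(1-\lambda)(\epsilon-h(t))+\lambda e+h(t')\le(1+\lambda)\epsilon+2\lambda H(t).$$
Under (1), use $e\le\epsilon+H(t)-h(t)$ instead. ∎

### 3.3 Sample Size Optimization

The following informal calculation explains our parameters. Suppose that the last pass omits a fraction $\delta$ of the data. This frees about $\delta n$ evaluations for Solve, which then reduces the error of the table by a factor $\rho/\delta$.

With one pass, the table has error $H(n)$ and the omitted points cost $\delta H(n)$. The total is $(\delta+\rho/\delta)H(n)$, which is smallest at $\delta=\rho^{1/2}$.

With two passes, the refreshed table has error $\rho H(n)$. We omit the points that were visited last in the first pass, because their stored gradients are already accurate. They contribute only $\delta^3H(n)$ to $\Psi$. The total is $(\rho/\delta)(\rho+\delta^3)H(n)$, which is smallest at $\delta\asymp\rho^{1/3}$.

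## 4 Algorithms & Analysis

### 4.1 Learning on a Fixed Budget

The budget is $kn$ evaluations of individual gradients, where $k\in\{1,2\}$. Table 1 summarizes the bounds.

*Table 1. Expected optimization error, with terms in $\Delta$ omitted.*

| Method | $n$ evaluations | $2n$ evaluations |
|---|---|---|
| dynaSAGA | $O(H(n))$ | $H(n)$ |
| Warm start and one full epoch | – | $O(\rho H(n))$ |
| Reserve (Theorem 6) | $O(\rho^{1/2}H(n))$ | $O(\rho^{5/3}H(n))$ |
| Any gradient method (Theorem 8) | $\Omega(\rho^{1/2}H(n))$ | $\Omega(\rho^{5/3}H(n))$ |

### 4.2 Sample Schedules

For a sufficiently large absolute constant $C_0$, set
$$\delta=\rho^{1/(k+1)},\qquad m=\lceil\delta n\rceil,\qquad n'=n-10m,\qquad q=\lceil C_0\kappa\rceil.$$
We call $J=\{n'+1,\dots,n\}$ the *reserve*. If $n/\kappa$ is below a suitable absolute constant, the algorithm returns $w_0$. Otherwise we may assume that $\delta$ is small, that $n'\ge0.9n$, and that
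$$2q\big(1+\log_2(n/\kappa)\big)\le m.\tag{6}$$

Let $s$ be the largest integer with $2^{-s}n'\ge q$, and let $t_l=\lceil2^{l-s}n'\rceil$. Then $q\le t_0\le2q$, $t_l\le2t_{l-1}$ and $t_s=n'$. The blocks are $I_0=\{1,\dots,t_0\}$ and $I_l=\{t_{l-1}+1,\dots,t_l\}$.

**Algorithm 1 (Reserve).**

1. *Warm-up.* Start from $z=w_0$. Repeat $\lceil m/q\rceil$ times: set $a_i=\nabla f_i(z)$ on $I_0$, and replace $z$ by Solve$(t_0,a,\mathbf 1,\bar a,z,q)$. Call the result $z_0$, and set $a_i=\nabla f_i(z_0)$ on $I_0$.

2. *First pass.* For $l=1,\dots,s$, set $a_i=\nabla f_i(z_{l-1})$ on $I_l$, and compute
$$z_l=\text{Solve}(t_l,a,\pi,\bar a,z_{l-1},q),\qquad \pi_i=\sqrt{t_l/i}.$$
When $l=s$, use $m$ steps instead of $q$. If $k=1$, return $z_s$.

3. *Reserve.* For $i\in J$, set $a_i=\nabla f_i(z_s)$ and $\pi_i=n/|J|$.

4. *Second pass.* Put $z=z_s$ and $Q=\{1,\dots,n'\}$, with $\pi_i=1$ on $Q$. Let $\tau_0$ be the power of two in $(\delta^2/2,\delta^2]$. For $\tau=\tau_0,2\tau_0,\dots,1$:

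   - Put $p_i=1$ if $i\le\tau^2n$, and $p_i=\tau$ otherwise. Form $\mathcal B$ by including each $i\in Q$ independently with probability $p_i$. Redraw until $\sum_{i\in\mathcal B}p_i\le4\tau^2n$.
   - Compute $b=\frac1n\sum_{i\le n}a_i+\frac1n\sum_{i\in\mathcal B}(\nabla f_i(z)-a_i)/p_i$.
   - For $i\in\mathcal B$, set $a_i=\nabla f_i(z)$ and $\pi_i=p_i\tau^{-3/2}$, and remove $i$ from $Q$.
   - Let $\tilde a_i=\nabla f_i(z)$ on $Q$, evaluated only when Solve draws $i$, and let $\tilde a_i=a_i$ elsewhere. Replace $z$ by Solve$(n,\tilde a,\pi,b,z,q)$, using $m$ steps when $\tau=1$.

5. Return $z$.

The algorithm needs $n$, $L$ and $\mu$. It does not need $H$ or $\Delta$.

### 4.3 Upper Bound Recurrence

We absorb the initial error by defining $\bar D=D+t_02^{-m/q}\Delta$ and $\bar H=\bar D/n$. Then
$$\bar H\le H(n)+e^{-c(n/\kappa)^{k/(k+1)}}\Delta.\tag{7}$$
The constants $C$ in this subsection do not depend on $C_0$.

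**Proposition 3.** *The first pass satisfies, for $0\le l\le s$,*
$$\mathbf E\epsilon_{t_l}(z_l)\le\frac{\bar D}{t_l},\qquad \sum_{i\in I_l}\mathbf E\|a_i-\nabla f_i(w^*)\|^2\le8L\bar D.\tag{8}$$
*Its last call to Solve satisfies $\sum_j\omega_j\mathbf E\epsilon_{n'}(v_j)\le C\delta^k\bar H$. Moreover, $\mathbf E\epsilon_n(z_s)\le C\delta\bar H$.*

*Proof.* In the warm-up, $\Psi\le2\epsilon_{t_0}(z)$ by (4). For large $C_0$, Lemma 1 shows that every repetition halves the expected error. Initially this error is $\Delta+h(t_0)$, which gives the first bound for $l=0$. By (4), the sum over $I_0$ is at most $4Lt_0(\mathbf E\epsilon_{t_0}(z_0)+h(t_0))\le8L\bar D$.

Now let $l\ge1$ and assume (8) for all smaller indices. Lemma 2 gives
$$\mathbf ER(z_{l-1})-R^*\le4\bar D/t_{l-1},\qquad \mathbf E\epsilon_{t_l}(z_{l-1})\le6\bar D/t_l.\tag{9}$$
The data in $I_l$ are independent of $z_{l-1}$, and $|I_l|\le t_{l-1}$. Hence (5) proves the second bound in (8).

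The weights satisfy $\pi_i\ge1$ and $\sum_i\pi_i\le2t_l$. By (4),
$$\mathbf E\Psi\le\frac{16\bar D}{t_l}\sum_{l'\le l}\sqrt{t_{l'}/t_l}+4h(t_l)\le\frac{C\bar D}{t_l}.$$
Lemma 1 bounds the new error by $C(\kappa/q)\bar D/t_l$, which closes the induction for large $C_0$.

In the last call, the factor $\kappa/q$ becomes $\kappa/m\le\delta^k$. The final claim follows from Lemma 2 with $t=n'$ and $t'=n$. ∎

By (4), the gradients at $z_s$ have mean squared error $O(L\delta\bar H)$ over the whole sample. We need this bound over the reserve alone. It is not automatic, since the reserve is what moves $\hat w_n$ away from $z_s$.

**Lemma 4.** *For every $i'\in J$, we have $\mathbf E\|\nabla f_{i'}(z_s)-\nabla f_{i'}(\hat w_n)\|^2\le CL\delta\bar H$.*

The proof, given in the appendix, exchanges $x_{i'}$ with a random point of the last block.

**Proposition 5.** *Let $k=2$. Let $U_\tau=\mathbf E\epsilon_n(z)$ at the start of stage $\tau$, and let $\Psi_\tau$ be the table error in that stage's call to Solve. Then*
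$$U_\tau+\mathbf E\Psi_\tau\le C\rho\,\tau^{-5/4}\bar H.$$

*Proof.* Before any redrawing, $\sum_{i\in\mathcal B}p_i$ has conditional mean $\sum_{i\in Q}p_i^2\le2\tau^2n$. A draw is therefore accepted with probability at least $1/2$. Redrawing at most doubles the conditional expectation of any nonnegative function of $\mathcal B$.

All weights are at least one. Their sum is at most $n+n+4n\sum_\tau\tau^{1/2}\le16n$, so Lemma 1 applies.

There are three contributions to $\mathbf E\Psi_\tau$. The indices still in $Q$ contribute at most $2U_\tau$, by (4). Those refreshed at stage $\tau'$ contribute at most $4\tau'^{3/2}U_{\tau'}$, because $p_i/\pi_i=\tau'^{3/2}$. By Lemma 4, the reserve contributes at most $C(|J|/n)^2\delta\bar H\le C\rho\bar H$. Thus
$$\mathbf E\Psi_\tau\le2U_\tau+4\sum_{\tau'\le\tau}\tau'^{3/2}U_{\tau'}+C\rho\bar H.\tag{10}$$

Next consider the error $e=b-\frac1n\sum_i\tilde a_i$. With $Q$ and $a$ as they were at the start of the stage,
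$$e=\frac1n\sum_{i\in Q}\Big(\frac{\mathbf 1\{i\in\mathcal B\}}{p_i}-1\Big)\big(\nabla f_i(z)-a_i\big).$$
Terms with $i\le\tau^2n$ vanish, and the entries on $Q$ still have their first-pass values $a_i^{(1)}$. Therefore
$$\mathbf E\|e\|^2\le\frac2{\tau n^2}\sum_{\tau^2n<i\le n'}\mathbf E\|\nabla f_i(z)-a_i^{(1)}\|^2.$$
The range of summation meets at most $2+2\log_2(1/\tau)\le C\tau^{-1/4}$ blocks. Inserting $\nabla f_i(\hat w_n)$ and $\nabla f_i(w^*)$, and using (4) and (8), gives
$$\mathbf E\|e\|^2/\mu\le C(\rho/\tau)\big(U_\tau+\tau^{-1/4}\bar H\big).$$
Since $\rho/\tau\le2\delta$, Lemma 1 yields, for $\tau<1$,
$$U_{2\tau}\le\frac C{C_0}\big(U_\tau+\mathbf E\Psi_\tau\big)+C\delta U_\tau+C\rho\tau^{-5/4}\bar H.\tag{11}$$

We claim that $U_\tau\le A\rho\tau^{-5/4}\bar H$ for an absolute constant $A$. At $\tau_0$ this follows from Proposition 3, because $\delta\le\rho/\tau_0$. If it holds up to $\tau$, the sum in (10) is at most $CA\rho\bar H$, and (11) gives
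$$U_{2\tau}\le\big[CA(C_0^{-1}+\delta)+C\big]\rho\tau^{-5/4}\bar H.$$
For large $C_0$ and $A$ and small $\delta$, the bracket is at most $2^{-5/4}A$. This proves the claim, and (10) then bounds $\mathbf E\Psi_\tau$. ∎

### 4.4 Analysis

**Theorem 6.** *Assume the conditions of Section 1.1 and (2), and let $n\ge\kappa$. For $k\in\{1,2\}$, Reserve uses at most $kn$ gradient evaluations, and its output $\tilde w$ satisfies*
$$\mathbf E\,\epsilon_n(\tilde w)\le C\Big(\frac\kappa n\Big)^{k-\frac1{k+1}}\Big(H(n)+e^{-c(n/\kappa)^{k/(k+1)}}\Delta\Big).$$

*Proof.* If $n/\kappa$ is below the absolute threshold, the claim follows from $\mathbf E\epsilon_n(w_0)\le\Delta+H(n)$.

Otherwise, we count evaluations using (6). The warm-up repetitions cost at most $6m$. The first table costs $n'$, and the first-pass calls to Solve cost at most $2m$. The total so far is $n'+8m\le n$. For $k=2$, the reserve costs $10m$, the refreshes cost $n'$, and the remaining calls cost at most $2m$. The total is then at most $2n'+20m=2n$.

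For $k=1$, the error bound is Proposition 3 together with (7).

For $k=2$, the last stage has $\tau=1$. All $p_i$ equal one, so $b$ is the exact table mean. Lemma 1 and Proposition 5 give
$$\mathbf E\epsilon_n(\tilde w)\le C\frac\kappa m\big(U_1+\mathbf E\Psi_1\big)\le C\rho^{2/3}\cdot\rho\bar H.\qquad∎$$

If statistical accuracy is the only goal, about half a pass is enough.

**Corollary 7.** *There are absolute constants $C_1,c_1>0$ with the following property. Suppose that (1) holds, that $\Delta\le e^{c_1\sqrt{n/\kappa}}H(n)$, and that $t=\lceil n/2+C_1\sqrt{\kappa n}\rceil\le n$. Then $t$ evaluations suffice for $\mathbf E\epsilon_n(\tilde w)\le H(n)$.*

*Proof.* Run the one-pass algorithm on the first $t$ points. Theorem 6 gives $\mathbf E\epsilon_t(\tilde w)\le C\sqrt\rho\,H(n)$. By the last statement of Lemma 2,
$$\mathbf E\epsilon_n(\tilde w)\le\Big(C\sqrt\rho+\frac{n-t}t\Big)H(n)\le\big(1+(C-2C_1)\sqrt\rho\big)H(n).\qquad∎$$

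No other way of spending the budget improves on the rates of Theorem 6.

**Theorem 8.** *Let $k\in\{1,2\}$, $\kappa\ge2$, $n\ge C\kappa$ and $D>0$. Consider any randomized algorithm that accesses the data only through at most $kn$ evaluations $\nabla f_i(w)$, at adaptively chosen pairs $(i,w)$. There is a distribution in dimension at most $5\kappa$ that satisfies the conditions of Section 1.1 and (2), with $H(t)=D/t$ and $\Delta\le H(n)$, on which the output obeys*
$$\mathbf E\,\epsilon_n(\tilde w)\ge c\Big(\frac\kappa n\Big)^{k-\frac1{k+1}}H(n).$$

The proof is in Appendix A.2. The losses share a weak unknown perturbation, which is masked by noise specific to each loss. Apart from rare events, the mask is lifted only by querying one loss twice at nearby points. An accurate algorithm needs nearly all of its budget for other queries, so it cannot learn the perturbation well.

## 5 Conclusion

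For $H(n)\propto1/n$, the minimax optimization error is of order $(\kappa/n)^{1/2}H(n)$ after $n$ gradient evaluations and $(\kappa/n)^{5/3}H(n)$ after $2n$. In particular, the optimization error becomes negligible next to the statistical accuracy as $n/\kappa$ grows. The bound on the excess expected risk remains of order $H(n)$.

We have not optimized constants or run experiments, and unlike dynaSAGA the algorithm uses its budget in advance. The lower bound concerns the class (2) and an oracle that returns gradients only. We leave open whether the exponent $k-1/(k+1)$ is also correct for $k\ge3$.

## A Appendix

### A.1 Proofs

We use one summation rule twice. Suppose that $r_j,W\ge0$, that the $s_j$ are real, and that
$$r_{j+1}\le(1-\mu\eta_j/2)r_j-\eta_js_j+\eta_j^2W.$$
Multiply by $(j+j_0)(j+j_0-1)$ and sum over $j<q$. The terms in $r_j$ telescope. Since $\sum_{j<q}(j+j_0-1)\ge q^2/2$, we obtain
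$$\sum_{j<q}\omega_js_j\le\frac{\mu j_0^2}{2q^2}r_0+\frac{8W}{\mu q}.\tag{12}$$

**Proof of Lemma 1.** Put $e=b-\bar a$. The direction $g_j$ used in step $j$ has conditional mean $\nabla R_t(v_j)+e$. Using $1/(tP_i)\le16/\pi_i$ and (4),
$$\mathbf E\big[\|g_j\|^2\mid v_j\big]\le68L\epsilon_t(v_j)+32L\Psi+2\|e\|^2.$$
Strong convexity and Young's inequality give
$$\langle\nabla R_t(v_j)+e,\,v_j-\hat w_t\rangle\ge\epsilon_t(v_j)+\tfrac\mu4\|v_j-\hat w_t\|^2-\|e\|^2/\mu.$$
Since $\eta_j\le1/(100L)$, rule (12) applies with
$$r_j=\mathbf E\|v_j-\hat w_t\|^2,\qquad s_j=\mathbf E\epsilon_t(v_j)-4\|e\|^2/\mu,\qquad W=32L\Psi.$$
Finally, $\mu r_0\le2\epsilon_t(z)$ and $j_0^2/q^2\le C\kappa/q$. ∎

**Proof of Lemma 4.** Choose $i$ uniformly in $I_s$, independently of everything else. Note that $|I_s|\ge n/3$. Run the algorithm again with $x_i$ and $x_{i'}$ exchanged and with the same random choices. The exchange preserves the law of the data. It changes neither $z:=z_{s-1}$ nor $\hat w_n$.

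Let $v_j,v_j'$ be the iterates of the last first-pass call in the two runs, with directions $g_j,g_j'$ and outputs $z_s,z_s'$. By symmetry and (4),
$$\begin{aligned}\mathbf E\|\nabla f_{i'}(z_s)-\nabla f_{i'}(\hat w_n)\|^2&=\mathbf E\|\nabla f_i(z_s')-\nabla f_i(\hat w_n)\|^2\\&\le12L\,\mathbf E\epsilon_n(z_s)+2L^2\mathbf E\|z_s-z_s'\|^2.\end{aligned}$$
In view of Proposition 3 and $\rho\le\delta$, it suffices to prove
$$\mathbf E\|z_s-z_s'\|^2\le C\bar H/(\mu n).\tag{13}$$

The two objectives are $F=R_{n'}$ and $F'=F+(f_{i'}-f_i)/n'$. Put
$$\beta_j=B_F(v_j',v_j)+B_{F'}(v_j,v_j')\ge\mu\|v_j-v_j'\|^2,\qquad \Theta_j=\bar H+\mathbf E\epsilon_{n'}(v_j).$$
Expanding the definitions gives
$$\langle\nabla F(v_j)-\nabla F'(v_j'),\,v_j-v_j'\rangle=\beta_j-\frac{(f_{i'}-f_i)(v_j)+(f_i-f_{i'})(v_j')}{n'}.$$
Each of the two terms in the numerator has expectation $\mathbf E[R(v_j)-R_{I_s}(v_j)]$, where $R_{I_s}$ is the sample risk of the last block. By (2) for that block and by Lemma 2, this is at most $C\Theta_j$.

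The two tables differ only at index $i$, and $1/(n'P_\iota)\le2$ for all $\iota$. Hence
$$\begin{aligned}\mathbf E\|g_j-g_j'\|^2\le{}&\frac4{n'}\mathbf E\sum_{\iota\ne i}\|\nabla f_\iota(v_j)-\nabla f_\iota(v_j')\|^2\\&+\frac{16}{n'}\mathbf E\|\nabla f_i(v_j)-\nabla f_i(z)\|^2+\frac8{n'^2}\mathbf E\|\nabla f_{i'}(z)\|^2.\end{aligned}$$
The first term is at most $8L\,\mathbf E\beta_j$. Averaging over $i$ and using (4) and (9) bounds the second by $CL\Theta_j/n$. For the third, (4) with $t=1$ gives $\mathbf E\|\nabla f_x(w^*)\|^2\le2LD$. Together with (5) and (9), this bounds the third term by $CL\bar H/n$.

Since $\eta_jL\le1/100$, the numbers $r_j=\mathbf E\|v_j-v_j'\|^2$ satisfy
$$r_{j+1}\le(1-\mu\eta_j)r_j+C\eta_j\Theta_j/n,\qquad r_0=0.$$
Apply (12) over the $m$ steps, with $s_j=\mu r_j/2-C\Theta_j/n$ and $W=0$. By Proposition 3,
$$\sum_j\omega_jr_j\le\frac C{\mu n}\sum_j\omega_j\Theta_j\le\frac{C\bar H}{\mu n}.$$
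Convexity of the squared norm proves (13). ∎

### A.2 Optimality of the Reserve Strategy

Notation introduced here is local to this section. Put
$$K=\lfloor\kappa\rfloor-1,\qquad N=n/K,\qquad m=N^{k/(k+1)},\qquad \varepsilon=N^{-k}/m.$$
A small absolute constant $\theta\in(0,1)$ will be fixed at the end. Constants $C_\theta,c_\theta$ may depend on it, whereas $C,c$ do not. We take $N$ large in terms of $\theta$, and assume $w_0=0$ after a translation.

**The losses.** Split the coordinates into $K$ groups, $w=(w^1,\dots,w^K)$. A data point consists of a uniform label $b\le K$ and a random function $\phi$ with $1$-Lipschitz gradient. Its loss is
$$f(w)=\frac\mu2\Big[\|w\|^2+K\Big(\tfrac12\|w^b\|^2-\phi(w^b)\Big)\Big].$$
This function is $\mu$-strongly convex and has $L$-Lipschitz gradient.

Fix a smooth function $\beta:\mathbb R^4\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^4$ and vanishes outside $(-1,1)^4$. Fix a smooth, compactly supported $\chi$ with $\chi(y)=y$ on $[-1,1]$ and $|\chi(y)|\le|y|$. For a scale $r$ and coefficients $(M_c)_{c\in\mathbb Z^4}$, define
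$$G_r(u,y;M)=\gamma r^2\chi(y/r)\sum_cM_c\,\beta(u/r-c).$$
We say that $(u,y)$ *touches* cell $c$ at scale $r$ if $\|u/r-c\|_\infty<1$. At most $16$ cells are touched, and only their coefficients affect the gradient. Choose an absolute constant $\gamma\in(0,1/16]$ such that, whenever the touched coefficients are bounded by $a$ in absolute value,
$$|G_r|\le ar|y|,\qquad\|\nabla G_r\|\le ar,\qquad\|\nabla^2G_r\|\le a/3.\tag{14}$$

Let $\sigma=\theta^2N^{-k/2}$. For $k=1$, put $\ell=1$. For $k=2$, use the *fine* scale $\ell=N^{-2/3}$ and the *coarse* scale $\ell_1=\theta N^{-1/2}$. For integers $j$ with $(|j|+1)\sigma\le\ell$, put $\psi_j(y)=(1-|y/\sigma-j|)_+$, and let
$$S(y)=\gamma\sigma\int_0^y\sum_js_j\psi_j(y')\,dy',\qquad s_j\in\{0,1\}.$$
Now define
$$\begin{aligned}k=1:&\quad\phi(y)=\gamma My+S(y),\\k=2:&\quad\phi(u,y)=\langle Z,u\rangle+G_{\ell_1}(u,y;Y)+G_\ell(u,y;M)+S(y).\end{aligned}$$
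In both cases $\nabla\phi$ is $1$-Lipschitz. The entries of $Z,Y,M$ are uniform on $[-1,1]$. The bits $s_j$ are Bernoulli, with parameters $p_j$ that depend on the label. All these variables are independent given the label and the parameters.

For $k=2$, let $c(u)$ be a nearest lattice point to $u/\ell$, so that $\beta=1$ and $\nabla\beta=0$ at $u/\ell-c(u)$. For $k=1$, we regard $M$ as the coefficient of a single fine cell, which every location touches with $\beta$-value $1$.

**Lemma 9.** *For every choice of the Bernoulli parameters, (2) holds with $H(t)=C\mu K^2/t$, and $\Delta\le H(n)$.*

*Proof.* Write $\phi(v)=\langle\zeta,v\rangle+\phi_0(v)$, where $\mathbf E\zeta=0$, $\|\zeta\|\le2$ and $|\phi_0(v)|\le3N^{-1/2}\|v\|$. Among the first $t$ points, let $\nu_b$ be $K/t$ times the number with label $b$. Let $\bar\zeta_b$ be $K/t$ times the sum of their vectors $\zeta$.

Since $R^*\le R(0)=0$, the expression inside the supremum in (2) is at most
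$$\tfrac12R(w)-R_t(w)\le\frac\mu2\sum_b\Big[-\tfrac14\|w^b\|^2+\Big(\|\bar\zeta_b\|+\frac{3(1+\nu_b)}{\sqrt N}\Big)\|w^b\|\Big].$$
Maximize over $w$, and use $\mathbf E\|\bar\zeta_b\|^2\le4K/t$, $\mathbf E\nu_b^2\le1+K/t$ and $1/N\le K/t$. This proves (2).

Finally, $R(w)\ge\frac\mu2\sum_b(\frac32\|w^b\|^2-3N^{-1/2}\|w^b\|)$, which gives $\Delta\le C\mu K/N$. ∎

Replacing $f(w)$ by $a^2f(w/a)$ multiplies all errors and $H$ by $a^2$, and preserves $L$ and $\mu$. It therefore suffices to treat the value of $D$ in Lemma 9.

**Reduction to one group.** Draw all Bernoulli parameters, for all groups, independently from $\mathrm{Beta}(m,m)$. It is enough to bound the error on average over this prior.

Choose a group $b$ uniformly at random, independently of the run. Let $n_b$ be its number of data points, and let $T_b$ be the number of queries to them. Then $\mathbf ET_b\le kN=k\,\mathbf En_b$. From now on, all data points and queries are those of group $b$. A bar denotes the sum over these points divided by $N$.

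The group contributes $\frac\mu2F$ to $R_n$, where
$$F(v)=\tfrac\lambda2\|v\|^2-\bar\phi(v),\qquad\lambda=2+n_b/N.$$
Let $(\tilde u,\tilde y)$ be the output in this group (just $\tilde y$ if $k=1$), and let $g$ be the gradient of $F$ there. On the event $\mathcal T=\{N/2\le n_b\le2N\}$, we have $5/2\le\lambda\le4$, and $\nabla F$ is $6$-Lipschitz. Hence
$$\mathbf E\epsilon_n(\tilde w)\ge\frac{\mu K}{24}\mathbf E\big[\|g\|^2\mathbf 1_{\mathcal T}\big].$$
Since $H(n)=C\mu K/N$ and $N\asymp n/\kappa$, Theorem 8 follows once the last expectation is at least $c\varepsilon$. We may thus assume that
$$\mathbf E\big[\|g\|^2\mathbf 1_{\mathcal T}\big]\le\varepsilon.\tag{15}$$

We first locate the output. For $k=1$, put $y^\circ=\gamma\bar M/\lambda$. For $k=2$, put
$$u^\circ=\bar Z/\lambda,\qquad y^\circ=\frac{\gamma\ell_1}\lambda\sum_c\bar Y_c\,\beta(u^\circ/\ell_1-c).$$

**Lemma 10 (Location of the output).** *There is an event $\mathcal G\subseteq\mathcal T$, with $\Pr(\mathcal G^c)\le1/4$ and $\mathbf E[n_b\mathbf 1_{\mathcal G^c}]\le C_\theta m$, on which*
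$$|\tilde y|\le\ell/2,\qquad|\tilde y-y^\circ|\le\sigma,\qquad\text{and, if }k=2,\quad\|\tilde u-u^\circ\|\le\ell.$$

*Proof.* Let $\mathcal G$ require $\mathcal T$ and $\|g\|\le\sigma$. For $k=2$, require also that $|\bar Y_c|\le N^{-2/5}$ whenever $\|u^\circ/\ell_1-c\|_\infty<2$, and that $|\bar M_c|\le N^{-2/5}$ whenever $\|u^\circ/\ell-c\|_\infty<2$.

Since $\mathrm{Var}(n_b)\le N$, we have $\Pr(\mathcal T^c)\le C/N$ and $\mathbf E[n_b\mathbf 1_{\mathcal T^c}]\le C$. By (15),
$$\Pr(\mathcal T,\ \|g\|>\sigma)\le\varepsilon/\sigma^2=\theta^{-4}/m.$$
The remaining requirements concern a bounded number of cells, determined by the labels and the $Z_i$. By Hoeffding's inequality, they fail on $\mathcal T$ with probability at most $Ce^{-N^{1/5}/4}$. As $N/m\le m$, both estimates for $\mathcal G^c$ follow.

For $k=1$, on $\mathcal G$ we have $\lambda|\tilde y-y^\circ|\le\sigma+2\gamma\sigma$ and $|y^\circ|\le\gamma$. This proves the claim.

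For $k=2$, apply (14) with coefficients bounded by $2$. It gives $\lambda\|\tilde u-u^\circ\|\le\sigma+2\ell_1+2\ell$, so $\|\tilde u-u^\circ\|\le\ell_1$. The averaged coarse coefficients touched by the output are then at most $N^{-2/5}$ in absolute value. A second application gives
$$\lambda\|\tilde u-u^\circ\|\le\sigma+\ell_1N^{-2/5}+2\ell,$$
so $\|\tilde u-u^\circ\|\le\ell$. The touched fine averages are now small as well. Therefore
$$\lambda|\tilde y|\le2\sigma+(\ell_1+\ell)N^{-2/5},$$
and $|\tilde y|\le\ell/2$.

In this range $\chi$ is linear, so $\lambda y^\circ=\partial_yG_{\ell_1}(u^\circ,\tilde y;\bar Y)$. The Hessian bound in (14), along the segment from $u^\circ$ to $\tilde u$, yields
$$\lambda|\tilde y-y^\circ|\le2\sigma+2\ell N^{-2/5}.$$
Since $\ell N^{-2/5}=N^{-16/15}=o(\sigma)$, the claim follows. ∎

We next show that an accurate algorithm has almost no spare queries. For $k=2$, call a query *near* if $\|u-u^\circ\|_\infty\le3\ell$, and let $c^\circ$ be a nearest lattice point to $u^\circ/\ell_1$. Define four sets of data points:

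- $A_0$: points with no near query.
- $A_1$: points whose first query has $\|u-u^\circ\|_\infty\le5\ell$.
- $A_2$: points whose first query has $\|u-u^\circ\|_\infty\le2\ell_1$.
- $A_3$: points whose first query touching the coarse cell $c^\circ$ exists and has $|y-y^\circ|\le3\sigma$.

For $k=1$, every query is near, $A_1=A_2=\emptyset$, and $A_3$ consists of the points whose first query has $|y-y^\circ|\le3\sigma$.

A point is *regular* if it lies outside $A_0\cup A_1$ and is queried exactly $k$ times. Let $V$ be the number of irregular points.

**Lemma 11 (Counting queries).** *We have $\mathbf EV\le C_\theta m$ and $\mathbf E[(|A_2|+|A_3|)\mathbf 1_{\mathcal T}]\le C\theta N$.*

*Proof.* Coefficients that have not entered any answer remain independent and uniform given the past. Also, a sum of $t$ independent uniform variables on $[-1,1]$ has density at most $t^{-1/2}$ (Ball, 1986). We use these facts conditionally on the labels, on the event $\mathcal T$.

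Let $k=2$, and consider a first query issued when $t$ points are still unqueried. Conditionally on the past, $\|u-u^\circ\|_\infty\le r$ has probability at most $\min\{1,C(rN)^4/t^2\}$. The sum over $t$ is at most $C(rN)^2$. Hence
$$\mathbf E[|A_1|\mathbf 1_{\mathcal T}]\le Cm,\qquad\mathbf E[|A_2|\mathbf 1_{\mathcal T}]\le C\theta^2N.$$

For $A_3$, condition on all data except the coefficients $Y_{i,c^\circ}$. Each enters $y^\circ$ with factor $\gamma\ell_1/(\lambda N)$. When $t$ of them are untouched, the next first touch has $|y-y^\circ|\le3\sigma$ with probability at most $C\sigma N/(\ell_1\sqrt t)$. The sum over $t\le2N$ is at most $C\theta N$. For $k=1$, the same argument with the $M_i$ gives $C\sigma N^{3/2}\le C\theta N$.

For $A_0$, let $U$ count the points whose coefficient in the fine cell $c(\tilde u)$ was never touched. If $|\tilde y|\le\ell$, each such coefficient enters $g_y$ with factor $-\gamma\ell/N$. Conditioning on everything except the untouched fine coefficients gives
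$$\varepsilon\ge\frac{\gamma^2\ell^2}{3N^2}\,\mathbf E\big[U\mathbf 1_{\mathcal T}\mathbf 1\{|\tilde y|\le\ell\}\big].$$
On $\mathcal G$, every query touching $c(\tilde u)$ is near, so $|A_0|\le U$. Since $\varepsilon N^2/\ell^2=m$, we get $\mathbf E[|A_0|\mathbf 1_{\mathcal G}]\le Cm$.

Every point outside $A_0\cup A_1$ is queried at least $k$ times. Therefore
$$V\le T_b-kn_b+(k+1)(|A_0|+|A_1|).$$
Take expectations, use $\mathbf E(T_b-kn_b)\le0$, and bound the contribution of $\mathcal G^c$ to $|A_0|+|A_1|$ by Lemma 10. ∎

**A more informative oracle.** We now define a transcript $\Gamma$ that determines the run. It initially contains $b$, all labels, the algorithm's random choices, the data of the other groups, and all $Z_i,Y_i$. To *expose* point $i$ means to add all of $M_i$ and $s_i$ to the transcript. A query at $(u,y)$ to an unexposed point $i$ is handled as follows.

1. If it touches a fine cell that an earlier query to $i$ touched, expose $i$.
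2. Otherwise, record all touched fine coefficients except $M_{i,c(u)}$, together with
$$O=M_{i,c(u)}+\frac\sigma\ell\sum_js_{ij}\psi_j(y).\tag{16}$$
If $O\notin[-1+\sigma/\ell,\,1]$, expose $i$.

These records determine the gradient. If $|y|\le\ell$, the variables $M_{i,c(u)}$ and $s_i$ enter $\nabla\phi_i$ only through the term $\gamma\ell O$ in $\partial_y\phi_i$. If $|y|>\ell$, all $\psi_j(y)$ vanish and $O=M_{i,c(u)}$.

Let $X$ be the final number of exposed points, and let $X_j$ be the sum of their bits $s_{ij}$.

**Lemma 12 (What the queries reveal).** *We have $\mathbf EX\le C_\theta m$. Given $\Gamma$, the parameters $p_j$ are independent, with laws $\mathrm{Beta}(m+X_j,\,m+X-X_j)$. Given $\Gamma$ and $p$, the bits and the untouched fine coefficients of the unexposed points have their original product law.*

*Proof.* The shift in (16) lies in $[0,\sigma/\ell]$. Whatever the value of $s_i$, the variable $O$ therefore has density $1/2$ throughout $[-1+\sigma/\ell,1]$. It falls outside this interval with probability $\sigma/(2\ell)$.

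Rule 1 never exposes a regular point. For $k=1$ such a point has only one query, and for $k=2$ its two queries are more than $2\ell$ apart in $\|\cdot\|_\infty$. Thus
$$\mathbf EX\le\mathbf EV+\frac{kN\sigma}{2\ell}\le C_\theta m.$$

Each query is a function of the preceding transcript. Every number recorded for a point that remains unexposed contributes the factor $1/2$ to the likelihood, regardless of that point's bits and untouched coefficients. An exposed point contributes $\prod_jp_j^{s_{ij}}(1-p_j)^{1-s_{ij}}$ times a factor free of $p$. Bayes' rule gives the stated laws. ∎

**Proof of Theorem 8.** Suppose that $|\tilde y|\le\ell/2$. In $g_y$, use (16) to eliminate the masked coefficients of the unexposed points. Lemma 12 gives
$$\mathbf E[g_y\mid\Gamma,p]=(\text{a function of }\Gamma)-\frac{\gamma\sigma}N\sum_j\Lambda_jp_j,\tag{17}$$
where $\Lambda_j=\sum_{i\text{ unexposed}}\lambda_{ij}$ and
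$$\lambda_{ij}=\psi_j(\tilde y)-\sum_{\text{queries }(u,y)\text{ to }i}\beta\big(\tilde u/\ell-c(u)\big)\,\psi_j(y).$$
The cells $c(u)$ in this sum are distinct, so $\lambda_{ij}\ge-16$. Fix $j$ to be a nearest integer to $\tilde y/\sigma$. It is an admissible index, and $\psi_j(\tilde y)\ge1/2$.

On $\mathcal G$, consider an unexposed regular point outside $A_2\cup A_3$. If $k=2$, its first query is more than $4\ell$ from $\tilde u$, so it contributes nothing to the sum. That query does not touch $c^\circ$, whereas the second query is near and does touch it.

For both values of $k$, the point's last query therefore satisfies $|y-y^\circ|>3\sigma$. Lemma 10 gives $|y-j\sigma|>\sigma$, so this query contributes nothing either. Hence $\lambda_{ij}\ge1/2$ for every such point, and on $\mathcal G$,
$$\Lambda_j\ge n_b/2-17\big(V+X+|A_2|+|A_3|\big).$$

By Lemma 11, we can fix $\theta$ so that $\Pr(\mathcal T,\ |A_2|+|A_3|>N/300)\le1/8$. By Lemmas 11 and 12, $\Pr(V+X>C_\theta m)\le1/8$ for a suitable $C_\theta$. For large $N$ we have $C_\theta m\le N/300$. Together with Lemma 10, this shows that the event
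$$\mathcal T\cap\{|\tilde y|\le\ell/2,\ \ \Lambda_j\ge N/8,\ \ X\le C_\theta m\}$$
has probability at least $1/2$. This event is determined by $\Gamma$. On it, (17) and Lemma 12 give
$$\mathrm{Var}(g_y\mid\Gamma)\ge\Big(\frac{\gamma\sigma}8\Big)^2\mathrm{Var}(p_j\mid\Gamma)\ge\Big(\frac{\gamma\sigma}8\Big)^2\frac{m^2}{(2m+X+1)^3}\ge c_\theta\varepsilon.$$
Thus $\mathbf E[\|g\|^2\mathbf 1_{\mathcal T}]\ge c_\theta\varepsilon/2$. Since $\theta$ is an absolute constant,
$$\mathbf E\epsilon_n(\tilde w)\ge c\,\mu K\varepsilon\ge c\,(\kappa/n)^{k-\frac1{k+1}}H(n).$$
This holds on average over the prior, and therefore for at least one choice of the Bernoulli parameters. ∎
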